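\documentclass{article}
\usepackage[letterpaper, margin=0.8in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, mathtools, amssymb}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\calD}{\mathcal{D}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fhat}{\hat f}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\variance}{variance}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\Sym}{Sym}

\title{The Price of Metric-Fair Derandomization}
\author{Claude}
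\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Chen, and Liu showed that a stochastic classifier can be made deterministic with little loss of individual fairness if the fairness metric has a locality-sensitive hash (LSH) family. We ask what the loss must be for other metrics. The \emph{price} of a metric is the increase in the Lipschitz constant needed to approximate the classifier on dispersed data, given an additive fairness slack $\epsilon$. At constant slack, the price of every metric is determined by the expanders it contains, and the slack can always be reduced to $\epsilon$ at the cost of a factor $O(1/\epsilon)$. Our main result is that this exchange rate is optimal. The worst price among $n$-dimensional norms is $\Theta(\epsilon^{-1}\log n)$ when $\epsilon\ge n^{-1/5}$, and $\Theta(\sqrt n)$ when $\epsilon\le n^{-1/2}$. In between, we determine it up to a factor of $\log n$. Thus removing the slack, which is free for LSH metrics, can raise the price exponentially. The lower bounds hold for all procedures, even those that know the data distribution. They also show that the $O(\epsilon^{-2}\log n)$ data-dependent hashing theorem for general norms of Andoni, Naor, Nikolov, Razenshteyn, and Waingarten is optimal, and that some $n$-dimensional norms need average distortion $\Omega(\sqrt n)$ to embed into $L_1$.
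\end{abstract}

\section{Introduction}
We consider the task of replacing a stochastic classifier $f:X\to[0,1]$ by a deterministic classifier $\fhat:X\to\{0,1\}$ that is drawn once and then used for everyone. Two requirements pull in opposite directions. For $\fhat$ to accept about the same fraction of the population as $f$, its decisions on different people should be nearly independent. For $\fhat$ to be individually fair in the sense of Dwork et al.\ \cite{DHP12}, its decisions on people who are close in a given metric $d$ should nearly always agree.

Cotter, Gupta, and Narasimhan \cite{CGN19} met the first requirement with pairwise-independent hashing, and asked whether the second could be met as well. Wu, Chen, and Liu \cite{WCL22} showed that it can when $d$ is the separation probability of an LSH family. If $|f(x)-f(x')|\le\alpha\, d(x,x')+\beta$, their classifier satisfies
\[
\Pr[\fhat(x)\ne\fhat(x')]\le(\alpha+\tfrac12)\,d(x,x')+\beta+\epsilon ,
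\]
and its variance is controlled by the mass of the largest hash bucket.

This leaves two questions. First, a fairness metric is dictated by the task, whereas every LSH metric embeds isometrically into $L_1$ \cite{Cha02}. What can be done for other metrics? Second, Wu et al.\ emphasize that the additive parameter is the one that most needs to be kept small, since it lets arbitrarily similar people be treated differently. Their $\epsilon$ is a rounding error, which shrinks for free with more random bits. Is additive slack always this harmless?

\subsection{Our Contributions}
We answer both questions through one quantity. Suppose that no unit ball holds more than half of the population. The \emph{price} $\Lambda_X(\epsilon)$ is the amount that must be added to $\alpha$, when $\epsilon$ may be added to $\beta$, in order to bring the variance a constant factor below its trivial bound.

\begin{enumerate}
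\item We give a derandomization for every metric space (Section~\ref{sec:upper}). Its price is $O((1+\Gamma(X))/\epsilon)$, where $\Gamma(X)$ measures how far an expander can be spread out in $X$, and no procedure has price below $\Omega(\Gamma(X))$. For $n$-dimensional norms the price is $O(\min\{\sqrt n,\epsilon^{-1}\log n\})$. This part adapts the partitioning method of Andoni et al.\ \cite{ANN18} and uses a theorem of Naor \cite{Nao21}.

\item We prove a \emph{square-root law} for fair classifiers on Gaussian data (Section~\ref{sec:sqrt}). It yields an $n$-dimensional norm of price $\Omega(\min\{\sqrt n,1/\epsilon\})$. For this norm the price is $O(\log n)$ at constant slack and $\Theta(\sqrt n)$ at zero slack. The nuclear norm also has polynomial price at zero slack (Section~\ref{sec:dictionary}).

\item We construct an $n$-dimensional norm of price $\Omega(\epsilon^{-1}\log n)$ for $\epsilon\ge n^{-1/5}$ (Section~\ref{sec:product}). So the cost of dimension and the cost of small slack multiply, exactly as in the upper bound.

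\item We deduce optimal lower bounds for data-dependent hashing of general norms and for their average distortion into $L_1$ (Section~\ref{sec:consequences}).
\end{enumerate}

The lower bounds are the main contribution. The standard obstruction in this area is a spectral gap \cite{LLR95}, which gives a price of $\Omega(\log n)$. By Naor's theorem it cannot give more in any $n$-dimensional norm, however small the slack.

\subsection{Preliminaries}
Let $(X,d)$ be a separable metric space with closed balls $B(x,r)$, and let $\calD$ be a Borel probability measure on $X$. A \emph{derandomization} of a Borel function $f:X\to[0,1]$ is a jointly measurable random function $\fhat:X\to\{0,1\}$. It is \emph{unbiased} if $\E\fhat(x)=f(x)$ for all $x$. The letters $c,C$ denote positive universal constants that may change from line to line. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_*$ and $\|\cdot\|_\op$ for the nuclear and operator norms.

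\paragraph{Output approximation:}
As in \cite{WCL22}, $\variance(\fhat,\calD)$ is the variance of the acceptance rate $\mu=\E_{x\sim\calD}\fhat(x)$. It is always at most $1/4$. Define the \emph{disagreement} $\dis(\fhat,\calD):=\Pr[\fhat(x)\ne\fhat(x')]$, where $x,x'\sim\calD$ and $\fhat$ are independent. Then
\begin{equation}\label{eq:dis}
\E(\mu-\tfrac12)^2=\tfrac14-\tfrac12\dis(\fhat,\calD).
\end{equation}
Thus a classifier with small disagreement accepts almost everyone or rejects almost everyone. Fairness forces this outcome if the whole population lies in a tiny ball, so guarantees must depend on the \emph{crowding}
\[
\kappa_r(\calD):=\sup_{x\in X}\calD(B(x,r)).
\]

\paragraph{Individual fairness:}
We say that $\fhat$ has \emph{overhead $(\lambda,\epsilon)$} if for all $x,x'\in X$,
\[
\Pr[\fhat(x)\ne\fhat(x')]\le|f(x)-f(x')|+\lambda\,d(x,x')+\epsilon .
\]
In the terminology of \cite{WCL22}, an $(\alpha,\beta,d)$-fair $f$ then yields an $(\alpha+\lambda,\beta+\epsilon,d)$-fair $\fhat$.\footnote{That paper takes $d\le1$ and $\alpha\ge1$. We allow unbounded $d$. For $\alpha\ge1$, replacing $d$ by $\min\{1,d\}$ does not change which classifiers are $(\alpha,\beta,d)$-fair.}

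\begin{definition}[Price of fair derandomization]
The price $\Lambda_X(\epsilon)$ is the infimum of all $\Lambda$ with the following property. For every $r>0$, every $\calD$ with $\kappa_r(\calD)\le1/2$, and every $f$, some unbiased derandomization has overhead $(\Lambda/r,\epsilon)$ and $\variance(\fhat,\calD)\le1/5$. We write $\Lambda_n(\epsilon)$ for the supremum of $\Lambda_X(\epsilon)$ over all $n$-dimensional normed spaces $X$.
\end{definition}

The constant $1/5$ is only a convenient target. Our construction can bring the variance down to about $\kappa_r(\calD)/4$, and our lower bounds apply, with other constants, to any fixed target below $1/4$.

\section{Fair Derandomization Without Locality-Sensitive Hashing}\label{sec:upper}
We keep the architecture of \cite{CGN19,WCL22}. Given a random hash $h$ from $X$ to a countable set of buckets, draw an independent uniform threshold $U_b\in[0,1]$ for each bucket $b$, and put
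\begin{equation}\label{eq:fhat}
\fhat(x):=\mathbf 1\{f(x)\ge U_{h(x)}\}.
\end{equation}
This classifier is unbiased given $h$. The buckets contribute independently to the acceptance rate, and each contribution lies between $0$ and the mass of its bucket. Therefore
\begin{equation}\label{eq:hash}
\Pr[\fhat(x)\ne\fhat(x')]\le|f(x)-f(x')|+\Pr[h(x)\ne h(x')],
\qquad
\variance(\fhat,\calD)\le\tfrac14\,\E\sum_b\calD(h^{-1}(b))^2 .
\end{equation}
The difference here is that $h$ may depend on $\calD$.

\subsection{General Metrics}
The spectral gap of a reversible Markov chain is one minus its second largest eigenvalue. The following parameter is a variant of the nonlinear spectral gaps of \cite{Nao21} and the cutting modulus of \cite{ANN18}.

\begin{definition}[Expander radius]
$\Gamma(X)$ is the infimum of all $\Gamma$ with the following property. If $(Z_0,Z_1)$ is one step of a stationary reversible Markov chain on a finite subset of $X$, with spectral gap at least $1/2$, then some ball of radius $\Gamma\cdot\E\,d(Z_0,Z_1)$ contains $Z_0$ with probability more than $1/2$.
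\end{definition}

\begin{theorem}[Derandomization in any metric]\label{thm:upper}
Let $r>0$ and $\epsilon,\delta\in(0,1)$, and put $\kappa=\max\{\kappa_r(\calD),\delta\}$. There is a random hash $h$ such that for every $f$, the classifier \eqref{eq:fhat} has overhead
\[
\left(\frac{C(1+\Gamma(X))\log^2(2/\delta)}{\epsilon r},\ \epsilon\right)
\]
and variance at most $\kappa/4$. Moreover, $\Pr\big[|\int_A(\fhat-f)\,d\calD|\ge t\big]\le2e^{-2t^2/\kappa}$ for every Borel set $A\subseteq X$ and $t>0$.
\end{theorem}

\begin{proof}[Proof sketch]
By the minimax theorem, it suffices to find a good partition for each distribution over pairs of points. View that distribution as a weighted graph and remove sparse cuts. What remains is an expander, so much of it lies in one ball, which can be made a bucket. This is the scheme of \cite{ANN18}. To handle all distances at once, we tune the sparsity threshold to the mean edge length. See Appendix~\ref{app:upper} for the full proof.
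\end{proof}

At constant slack, expanders are therefore the only obstruction.

\begin{corollary}[Characterization at constant slack]\label{cor:general}
For every $X$ and $0<\epsilon\le1/40$,
\[
\Gamma(X)/40\le\Lambda_X(\epsilon)\le C(1+\Gamma(X))/\epsilon .
\]
\end{corollary}

\begin{proof}
For the upper bound take $\delta=1/2$. For the lower bound let $0<\Gamma<\Gamma(X)$ and $\Lambda>\Lambda_X(\epsilon)$. Some chain with gap at least $1/2$ has a stationary law $\calD$ with $\kappa_r(\calD)\le1/2$, where $r=\Gamma\,\E\,d(Z_0,Z_1)>0$. Derandomize $f\equiv1/2$ on $\calD$. By \eqref{eq:dis} and the spectral gap,
$\frac1{10}\le\dis(\fhat,\calD)\le2\Pr[\fhat(Z_0)\ne\fhat(Z_1)]\le2(\Lambda/\Gamma+\epsilon)$.
\end{proof}

\subsection{Normed Spaces}
\begin{proposition}[Upper bound for norms]\label{prop:norms}
For $n\ge2$ and $0\le\epsilon<1$, we have $\Lambda_n(\epsilon)\le C\min\{\sqrt n,\epsilon^{-1}\log n\}$.
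\end{proposition}

\begin{proof}
Naor \cite[inequality (14)]{Nao21} proved that a stationary reversible chain with gap $\gamma$ in an $n$-dimensional normed space satisfies $\gamma\,\E\|Z_0-Z_0'\|\le C\log n\cdot\E\|Z_0-Z_1\|$, where $Z_0'$ is an independent copy of $Z_0$. Markov's inequality gives $\Gamma(X)\le C\log n$, and Theorem~\ref{thm:upper} gives the second bound.

For the first, John's theorem lets us assume $|x|\le\|x\|\le\sqrt n\,|x|$. Use the hash $h(x)=\lfloor\langle g,x\rangle/b+U\rfloor$ of \cite{DIIM04}, with $g$ standard Gaussian, $U$ uniform in $[0,1]$, and $b=r/(4\sqrt n)$. It separates $x$ and $x'$ with probability at most $\|x-x'\|/b$. If $\|x-x'\|>r$, they collide with probability at most $\Pr[|\langle g,x-x'\rangle|\le b]\le1/4$. By \eqref{eq:hash}, the overhead is $(4\sqrt n/r,0)$ and the variance is at most $\frac14(\frac12+\frac14)<\frac15$.
\end{proof}

\section{Additive Versus Multiplicative Unfairness}\label{sec:lower}
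The factor $1/\epsilon$ above comes from the square root in Cheeger's inequality. It does not arise for $\ell_1$ or $\ell_2$, so one might hope that it can always be avoided. Our main theorem shows that it cannot.

\begin{theorem}[The price of general norms]\label{thm:main}
There is a universal $\epsilon_0>0$ such that for all $n\ge2$ and $0\le\epsilon\le\epsilon_0$,
\[
c\min\{\sqrt n,\epsilon^{-1}\}\le\Lambda_n(\epsilon)\le C\min\{\sqrt n,\epsilon^{-1}\log n\}.
\]
If $n^{-1/5}\le\epsilon\le\epsilon_0$, then $\Lambda_n(\epsilon)\ge c\,\epsilon^{-1}\log n$.
\end{theorem}

The lower bounds use only the perfectly fair classifier $f\equiv1/2$, and only fairness at one distance. Call a random function $\fhat$ on a normed space \emph{$\tau$-stable} if $\Pr[\fhat(x)\ne\fhat(x')]\le\tau$ whenever $\|x-x'\|\le1$. This is the threshold fairness of \cite{WCL22}. Subdividing a segment gives
\begin{equation}\label{eq:subdivide}
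\Pr[\fhat(x)\ne\fhat(x')]\le\tau(1+\|x-x'\|)\qquad\text{for all }x,x'.
\end{equation}

\begin{definition}[Hard distribution]
A distribution $\calD$ on a normed space is \emph{$(R,K)$-hard} if $\kappa_R(\calD)\le1/2$ and, for every $\tau>0$, every $\tau$-stable $\fhat$ has $\dis(\fhat,\calD)\le K\tau$.
\end{definition}

A derandomization of $f\equiv1/2$ with overhead $(\Lambda/R,\epsilon)$ is $(\Lambda/R+\epsilon)$-stable. By \eqref{eq:dis}, it needs disagreement at least $1/10$ to have variance at most $1/5$. So if $X$ carries an $(R,K)$-hard distribution, then
\begin{equation}\label{eq:hard}
\Lambda_X(\epsilon)\ge\frac{R}{20K}\qquad\text{for all }\epsilon\le\frac1{20K}.
\end{equation}

\subsection{A Square-Root Law}\label{sec:sqrt}
Two Gaussian points in $\ell_1^k$ are about $k$ unit steps apart. A noisy threshold of one random coordinate is $O(1/k)$-stable and has constant disagreement, so it exploits this distance fully. A classifier that combines all the coordinates, as majority does, is only $O(1/\sqrt k)$-stable. We want a norm in which typical points are still $k$ steps apart, but no classifier beats majority.

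To this end we replace the coordinate basis by an overcomplete dictionary in which no direction is sparse. Such dictionaries go back to Kashin \cite{Kas77}. The version below is a form of the uncertainty principle in \cite{LV10}, and we prove it in Appendix~\ref{app:frame}.

\begin{lemma}[Spread dictionaries]\label{lem:frame}
There is a universal $b_0$ such that for every $k$ there are $N\le Ck$ vectors $y_1,\dots,y_N\in\RR^k$ with $|y_i|^2\le2$ and the following property. If $y=\pm y_i$ with a uniform index and sign, then $\E\,yy^\top=I/k$ and
\[
\E\Big(|\langle v,y\rangle|-\frac{b_0|v|}{\sqrt k}\Big)_+^2\le\frac{|v|^2}{144\,k}\qquad\text{for all }v\in\RR^k.
\]
\end{lemma}

Fix such a dictionary for each $k$, and define the \emph{dictionary norm}
$\|\theta\|_Y:=\min\{\sum_i|a_i|:\theta=\sum_ia_iy_i\}$.
We state the square-root law for matrices, since Section~\ref{sec:product} needs that generality.

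\begin{theorem}[Square-root law]\label{thm:sqrt}
Let $F:\RR^{k\times m}\to\{0,1\}$ be a random function such that
\begin{equation}\label{eq:rankone}
\Pr[F(z+\theta w^\top)\ne F(z)]\le\tau\Big(1+\frac{\|\theta\|_Y|w|}{\sqrt m}\Big)
\qquad\text{for all }z\in\RR^{k\times m},\ \theta\in\RR^k,\ w\in\RR^m .
\end{equation}
Then $\Pr[F(Z)\ne F(\tilde Z)]\le C\sqrt k\,\tau$ for independent standard Gaussian matrices $Z,\tilde Z$.
\end{theorem}

\begin{proof}[Proof sketch]
Suppose $m=1$, and suppose we could differentiate. The dictionary makes the mean derivative along the $y_i$ at least $c|\nabla F|/\sqrt k$, and the Gaussian $L_1$ Poincar\'e inequality \cite{Pis86} would finish the proof. The additive term in \eqref{eq:rankone} rules this out, because short steps are no cheaper than unit steps.

Instead we smooth $F$ for time $t$ with the Ornstein--Uhlenbeck semigroup, as in Ledoux's proof of Buser's inequality \cite{Led94}. We then test it with a finite step built from about $t^{-1/2}$ dictionary vectors. This many vectors make the second-order error small enough to absorb. The resulting bound on the mean squared gradient is essentially $C\sqrt k\,\tau\,t^{-3/4}$. It is integrable at $t=0$, so no logarithm is lost. The full proof is in Appendix~\ref{app:sqrt}.
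\end{proof}

\subsection{The Dictionary Norm and the Nuclear Norm}\label{sec:dictionary}
\begin{theorem}[Small slack is expensive]\label{thm:dictionary}
The standard Gaussian distribution is $(ck,C\sqrt k)$-hard in $(\RR^k,\|\cdot\|_Y)$. The same holds in $\RR^{k\times k}$ with the norm $\|\cdot\|_*/\sqrt{2k}$.
\end{theorem}

\begin{proof}
In both spaces \eqref{eq:subdivide} implies \eqref{eq:rankone}, with $m=1$ and $m=k$ respectively. For the second, use $\|\theta w^\top\|_*=|\theta||w|\le\sqrt2\,\|\theta\|_Y|w|$. It remains to bound the crowding.

By Carath\'eodory's theorem, the unit ball of $\|\cdot\|_Y$ is a union of at most $2^N$ cross-polytopes, each spanned by $k$ of the $y_i$. By Hadamard's inequality, each has volume at most $2^{3k/2}/k!$. A ball of radius $R$ thus has volume, and hence Gaussian measure, at most $(CR/k)^k$.

For the nuclear norm, $\|Z-\tilde Z\|_*\ge|Z-\tilde Z|^2/\|Z-\tilde Z\|_\op\ge ck^{3/2}$ with probability at least $3/4$. Now use
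\begin{equation}\label{eq:crowding}
\kappa_R(\calD)^2\le\Pr_{x,x'\sim\calD}[\|x-x'\|\le2R],
\end{equation}
which holds in every normed space by the triangle inequality.
\end{proof}

In particular, the nuclear norm on $k\times k$ matrices has price $\Omega(\sqrt k)$ at zero slack. This is tight, by the Euclidean hash of Proposition~\ref{prop:norms} and the inequality $|z|\le\|z\|_*\le\sqrt k\,|z|$.

\subsection{A Norm That Pays for Both Dimension and Slack}\label{sec:product}
To gain a factor of $\log n$, a natural attempt is to place $k$ particles on an $M$-vertex expander and charge one unit for moving one particle along one edge. Typical configurations are then about $k\log M$ apart. However, a classifier can watch a single particle, so the square-root law fails.

We repair this by making single particles impossible to watch. A particle is now a Gaussian vector $g_j\in\RR^M$, and the data point is the matrix $\frac1M\sum_jg_jg_j^\top$. This matrix does not change when the particles are replaced by orthogonal linear combinations of themselves. Using symmetry to rule out dictator functions is familiar from \cite{KV15,KN06}. Here the symmetry is continuous and costs only polynomial dimension.

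The moves come from a theorem of Kassabov \cite[Theorem 3]{Kas07}, which we use in its spectral form. There are universal constants $p$ and $c_0>0$ such that for every $M$ there are $W_1,\dots,W_p\in\Sym(M)$ with
\begin{equation}\label{eq:kassabov}
\max_{s\le p}\|\phi(W_s\,\cdot)-\phi\|_2\ge c_0\|\phi\|_2\qquad\text{for every mean-zero }\phi:\Sym(M)\to\RR .
\end{equation}
Regard the $W_s$ as permutation matrices, and let $L=\lfloor\frac1{20}\log_{2p+1}M\rfloor$. For $M$ large enough that $L\ge1$, define a norm on symmetric $M\times M$ matrices by
\begin{equation}\label{eq:norm}
\|x\|:=\max\big\{\tr(Ax):A=A^\top,\ \|A\|_\op\le L,\ \|W_s^\top AW_s-A\|_\op\le1\text{ for all }s\big\}.
\end{equation}
This is a matrix analogue of the earth mover's distance, of the kind introduced by Connes \cite{Con89}.

\begin{theorem}[Sample covariance matrices are hard]\label{thm:product}
Let $M$ be sufficiently large and $1\le k\le M^{9/10}$. Let $\calD$ be the law of $GG^\top/M$, where $G\in\RR^{M\times k}$ is standard Gaussian. In the norm \eqref{eq:norm}, $\calD$ is $(R,C\sqrt k)$-hard with $R=kL/9$. Moreover, $\kappa_R(\calD)\le CM^{-1/40}$.
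\end{theorem}

\begin{proof}[Proof sketch]
The vectors reachable in $L$ moves from the columns of $G$ span a small subspace, which an independent sample almost misses. This makes typical distances $\Omega(kL)$.

Applying $W_s$ to half of the particles costs $O(k)$. By rotation invariance, that half can be viewed as a random subspace of $\RR^k$, and hence as the row space of a Gaussian matrix. The square-root law then shows that choosing a different half changes the prediction with probability $O(\sqrt k\,\tau)$. By \eqref{eq:kassabov}, a constant number of such moves control the effect of permuting the entries of every particle independently. What is left of a particle is its sorted list of entries, which is almost deterministic and can be resampled cheaply. See Appendix~\ref{app:product} for the full proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Proposition~\ref{prop:norms}. A hard distribution stays hard when extra coordinates are appended in an $\ell_1$ sum, so examples of dimension at most $n$ suffice. Let $k_\epsilon=\lfloor c/\epsilon^2\rfloor$, with $c$ small enough that $C\sqrt{k_\epsilon}\le1/(20\epsilon)$, and let $k_0=\infty$. For the first lower bound, apply \eqref{eq:hard} to the dictionary norm with $k=\min\{n,k_\epsilon\}$. For the second, apply \eqref{eq:hard} to Theorem~\ref{thm:product} with $M=\lfloor\sqrt n\rfloor$ and $k=k_\epsilon$. Here $n\ge\epsilon_0^{-5}$ is large and $1\le k\le n^{2/5}\le M^{9/10}$, so the price is at least $c\sqrt k\log M\ge c\,\epsilon^{-1}\log n$.
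\end{proof}

\section{Consequences for Hashing and Embeddings}\label{sec:consequences}
The hard distributions also limit two general tools for high-dimensional norms.

\subsection{Data-Dependent Hashing}
Andoni et al.\ \cite{ANN18} obtain near neighbor search in every $n$-dimensional norm from the following dichotomy. Either a ball of radius $O(\epsilon^{-2}\log n)$ holds a constant fraction of the data, or some random balanced cut separates each pair at distance at most $1$ with probability at most $\epsilon$. For $\ell_q$ with $q\ge2$ they need only radius $O(q/\epsilon)$. Expanders in $\ell_\infty^n$ likewise force only linear dependence on $1/\epsilon$. We show that the general radius is nevertheless optimal.

\begin{corollary}[The radius $\epsilon^{-2}\log n$ is necessary]\label{cor:hash}
Let $n^{-1/5}\le\epsilon\le\epsilon_0$ and $R=c\,\epsilon^{-2}\log n$. Some $n$-dimensional normed space carries a distribution $\calD$ with $\kappa_R(\calD)\le Cn^{-1/80}$ and the following property. If a random hash $h$ separates each pair at distance at most $1$ with probability at most $\epsilon$, then $\Pr_{h,\,x,x'\sim\calD}[h(x)=h(x')]\ge0.99$.
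\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:product} with $M=\lfloor\sqrt n\rfloor$ and $k=\lfloor c/\epsilon^2\rfloor$, and give each bucket an independent fair bit. The resulting classifier is $\epsilon/2$-stable and has disagreement $\frac12\Pr[h(x)\ne h(x')]$. Hence $\Pr[h(x)\ne h(x')]\le C\sqrt k\,\epsilon\le0.01$.
\end{proof}

Any constant below $1$ can replace $0.99$. The same argument with Theorem~\ref{thm:dictionary} shows that the nuclear norm in high dimension needs radius $\Omega(\epsilon^{-2})$, which is the approximation obtained for that norm in \cite{KNT21}. These statements concern the partitions. They are not lower bounds for arbitrary data structures.

\subsection{Average Distortion into $L_1$}
Naor's average John theorem \cite{Nao21} embeds the square root of any $n$-dimensional norm into Hilbert space with quadratic average distortion $O(\sqrt{\log n})$. He shows that no power above $1/2$ will do, using the space $\ell_1^n$. That example says nothing about embeddings into $L_1$, which would be enough for hashing \cite{KNT21}. The same threshold holds for this larger target.

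\begin{corollary}[Average distortion does not improve on John's theorem in $L_1$]
Let $X=(\RR^n,\|\cdot\|_Y)$ and $0<\omega\le1$. If $\Phi:X\to L_1[0,1]$ satisfies $\|\Phi(x)-\Phi(x')\|_1\le\|x-x'\|_Y^\omega$, then for independent standard Gaussians $Z,\tilde Z$,
\[
\E\|\Phi(Z)-\Phi(\tilde Z)\|_1\le Cn^{1/2-\omega}\,\E\|Z-\tilde Z\|_Y^\omega .
\]
In particular, the worst average distortion of an $n$-dimensional norm into $L_1$ is $\Theta(\sqrt n)$.
\end{corollary}

\begin{proof}
By averaging over dyadic intervals and passing to the limit, we may assume that $\Phi$ maps into a finite-dimensional $\ell_1$. Put an independent Poisson process of rate $\tau$ on each axis. Let $\fhat(x)$ be the parity of the total number of points that lie between $0$ and the corresponding coordinate of $\Phi(x)$. Then $\Pr[\fhat(x)\ne\fhat(x')]=\frac12(1-e^{-2\tau\|\Phi(x)-\Phi(x')\|_1})$, so $\fhat$ is $\tau$-stable. Apply Theorem~\ref{thm:dictionary}, divide by $\tau$, and let $\tau\to0$. This gives $\E\|\Phi(Z)-\Phi(\tilde Z)\|_1\le C\sqrt n$. The crowding bound gives $\E\|Z-\tilde Z\|_Y^\omega\ge\frac12(cn)^\omega$. The matching upper bound for $\omega=1$ is John's theorem, since $\ell_2$ embeds isometrically into $L_1$.
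\end{proof}

\section{Discussion}
We close with what the results mean for a model designer, and what they leave open.

\paragraph{Slack as a resource}
For LSH metrics, a smaller additive term costs only random bits. For general norms, halving it can double the increase in $\alpha$. Neither computation nor knowledge of the data avoids this. Allowing bias does not help either, because \eqref{eq:dis} bounds the mean squared error of the acceptance rate.

\paragraph{Dependence on the data}
The hash in Theorem~\ref{thm:upper} does not depend on $f$, so it is a post-processing step like that of \cite{WCL22}. It does depend on $\calD$, and it is obtained by duality. We make no claim about its running time.

\paragraph{Future work: the intermediate range}
For $n^{-1/2}<\epsilon<n^{-1/5}$, our bounds on $\Lambda_n(\epsilon)$ differ by a factor of at most $O(\log n)$. The construction of Section~\ref{sec:product} needs dimension at least of order $\epsilon^{-4}$. We do not know whether the logarithmic factor is necessary in lower dimensions.

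\appendix
\section{Omitted Proofs}

\subsection{Derandomization in Any Metric}\label{app:upper}
Put $\Gamma=1+\Gamma(X)$, which we may assume is finite. Let $S\subseteq X$ be finite, let $w$ assign nonnegative weights to unordered pairs of distinct points of $S$, and let $\nu$ be a strictly positive measure on $S$ with $\nu(x)\ge\sum_{x'}w(x,x')$. For $T\subseteq S$ write $\len(T)=\sum_{\{x,x'\}\subseteq T}w(x,x')\,d(x,x')$.

\begin{lemma}[One round of cutting]\label{lem:round}
Let $0<\eta\le1$. Every nonempty $T\subseteq S$ has a partition in which each cell either lies in a ball of radius $r$ or has $\nu$-mass at most $\frac34\nu(T)$, and which separates pairs of total weight at most $\eta\,\nu(T)+10\Gamma\len(T)/(\eta r)$.
\end{lemma}

\begin{proof}
Rescale $w$ and $\nu$ so that $\nu(T)=1$. Put $\ell=\len(T)$ and $\varphi=\sqrt{30\Gamma\ell/r}$. We will cut weight at most $\varphi+2\ell/r$. This suffices, because $\varphi\le\eta+\varphi^2/(4\eta)$. If $\ell=0$ or $\varphi\ge1$, use singletons.

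Otherwise start with $U=T$. While $\nu(U)>3/4$ and some nonempty $A\subset U$ has $\nu(A)\le\nu(U)/2$ and $w(A,U\setminus A)\le\varphi\,\nu(A)$, make $A$ a cell and remove it from $U$. This cuts weight at most $\varphi$ in total. If at the end $\nu(U)\le3/4$ or $U$ is one point, make $U$ the last cell.

If not, consider the chain on $U$ that moves from $x$ to $x'\ne x$ with probability $w(x,x')/\nu(x)$ and otherwise stays put. It is reversible with respect to $\nu$ restricted to $U$. Its conductance is at least $\varphi$, and its mean step length is at most $2\ell/\nu(U)\le3\ell$. By Cheeger's inequality \cite{SJ89}, its gap is at least $\varphi^2/2$. So $\lceil4/\varphi^2\rceil\le5/\varphi^2$ steps of its lazy version form a chain with gap at least $1/2$ and mean step length at most $15\ell/\varphi^2=r/(2\Gamma)$. Hence some ball $B(z,r/2)$ holds more than half of $\nu(U)$. A uniformly random radius $r'\in[r/2,r]$ cuts expected weight at most $2\ell/r$. Fix a radius that does at least this well, and split $U$ into $U\cap B(z,r')$ and the remainder, which has mass at most $1/2$.
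\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
First suppose that $\calD$ is supported on a countable set $X_0$, and let $S\subseteq X_0$ be finite. Given a probability distribution $w$ on pairs in $S$, put $\nu(x)=\calD(\{x\})+\sum_{x'}w(x,x')$, so that $\nu(S)\le3$. Points with $\nu(x)=0$ become singletons. Let $j=\lceil\log_{4/3}(3/\delta)\rceil$ and $\eta=\epsilon/(3j)$. For $j$ rounds, apply Lemma~\ref{lem:round} to every cell that does not yet lie in a ball of radius $r$. Each final cell lies in such a ball or has $\nu$-mass at most $\delta$, so its $\calD$-mass is at most $\kappa$. The weight cut is at most $\epsilon+\lambda\len(S)$, where $\lambda=30j^2\Gamma/(\epsilon r)$.

This holds for every $w$. By the minimax theorem, some random partition of $S$ into cells of mass at most $\kappa$ separates each pair with probability at most $\epsilon+\lambda\,d(x,x')$. Extend it to $X_0$ by singletons, let $S$ increase to $X_0$, and take a subsequential weak limit in the compact space of partitions of $X_0$. Both properties pass to the limit, because both are determined by restrictions to finite sets.

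In general, take a countable dense $X_0$ and a Borel map $\pi:X\to X_0$ with $d(x,\pi(x))\le\zeta\le r/2$. Then $\kappa_{r/2}(\pi_*\calD)\le\kappa_r(\calD)$. Apply the above to $\pi_*\calD$ with parameters $r/2$ and $\epsilon/2$. The resulting $\lambda$ does not depend on $\zeta$, so we may assume $2\lambda\zeta\le\epsilon/2$. Let $h(x)$ be the cell of $\pi(x)$. Then $\Pr[h(x)\ne h(x')]\le\epsilon+\lambda\,d(x,x')$, and $\sum_b\calD(h^{-1}(b))^2\le\kappa$ almost surely. The overhead and variance follow from \eqref{eq:hash}. The tail bound is Hoeffding's inequality conditional on $h$.
\end{proof}

\subsection{Spread Dictionaries}\label{app:frame}
\begin{proof}[Proof of Lemma~\ref{lem:frame}]
Let $w_1,\dots,w_N$ be independent and uniform in $\{\pm1\}^k$, with $N=C_0k$ for a large integer constant $C_0$. With probability at least $3/4$, the matrix $\Sigma=\frac1N\sum_iw_iw_i^\top$ satisfies $\frac12I\preceq\Sigma\preceq2I$ \cite[Theorem 4.6.1]{Ver18}.

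Let $\zeta=1/60$, and for unit vectors $v$ put $\psi(v)=\big(\frac1N\sum_i(|\langle v,w_i\rangle|-b)_+^2\big)^{1/2}$. The variables $\langle v,w_i\rangle$ are uniformly subgaussian. So for a universal $b$ we have $\E\psi(v)^2\le\zeta^2/2$, and Bernstein's inequality gives $\Pr[\psi(v)>\zeta]\le2e^{-cN}$. For large $C_0$, with probability at least $3/4$ we have $\psi\le\zeta$ on a $\zeta$-net of the sphere of size at most $(3/\zeta)^k$. When both events hold, $\psi$ is $\sqrt2$-Lipschitz, and so $\psi\le3\zeta$ on the whole sphere.

Set $y_i=\Sigma^{-1/2}w_i/\sqrt k$ and $b_0=\sqrt2\,b$. Then $|y_i|^2\le2$ and $\E\,yy^\top=I/k$. Also $\langle v,y_i\rangle=\langle v',w_i\rangle/\sqrt k$, where $v'=\Sigma^{-1/2}v$ has $|v'|\le\sqrt2|v|$. The expectation in the lemma is therefore at most $18\zeta^2|v|^2/k\le|v|^2/(144k)$.
\end{proof}

\subsection{The Square-Root Law}\label{app:sqrt}
\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
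Norms and inner products of functions are taken in $L_2$ of the Gaussian measure on $\RR^{k\times m}$. Let $g$ be a polynomial, or a smooth function with bounded derivatives. Its gradient $\nabla g$ is a $k\times m$ matrix. For $a,b\le m$, let $H_{ab}$ be the $k\times k$ matrix with entries $\partial_{ia}\partial_{jb}g$. Put
\[
A_1=\E|\nabla g(Z)|^2,\qquad A_2=\sum_{a,b}\E|H_{ab}(Z)|^2 .
\]
When $g$ is random, $A_1$ and $A_2$ also average over $g$.

\emph{Step 1: a trace estimate.} We claim that
\begin{equation}\label{eq:trace}
\sum_{a,b}\E(\tr H_{ab})^2\le kA_1+A_2 .
\end{equation}
Let $\partial_\alpha^*=z_\alpha-\partial_\alpha$ be the adjoint of $\partial_\alpha$, so that
$\langle\partial_\alpha^*\phi,\partial_\beta^*\psi\rangle=\langle\partial_\beta\phi,\partial_\alpha\psi\rangle+\mathbf 1\{\alpha=\beta\}\langle\phi,\psi\rangle$.
For $J_{ij}=\sum_a\partial_{ia}^*\partial_{ja}g$, this identity gives
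\[
\sum_{i,j}\langle J_{ij},J_{ji}\rangle=\sum_{a,b}\E(\tr H_{ab})^2+A_1,
\qquad
\sum_{i,j}\|J_{ij}\|^2=\sum_{i,j,a,b}\langle\partial_{ib}\partial_{ja}g,\partial_{ia}\partial_{jb}g\rangle+kA_1\le A_2+kA_1 .
\]
By Cauchy--Schwarz the first quantity is at most the second, which proves \eqref{eq:trace}.

\emph{Step 2: random directions.} For an integer $1\le q\le k$, let $\theta=q^{-1/2}\sum_{j\le q}y^{(j)}$, where the $y^{(j)}$ are independent copies of the vector $y$ of Lemma~\ref{lem:frame}. Then $\E\,\theta\theta^\top=I/k$, $\|\theta\|_Y\le\sqrt q$, and $|\theta|^2\le2q$. For a symmetric matrix $H$, expanding the square and using $\E(y^\top Hy)^2\le2\,\E|Hy|^2=2|H|^2/k$ gives
\[
\E(\theta^\top H\theta)^2=\frac{\E(y^\top Hy)^2}{q}+\frac{q-1}{q}\cdot\frac{(\tr H)^2+2|H|^2}{k^2}
\le\frac{2|H|^2}{qk}+\frac{(\tr H)^2+2|H|^2}{k^2}.
\]
The upper bound holds for every $H$, by passing to its symmetric part. With \eqref{eq:trace} and $q\le k$, we obtain
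\begin{equation}\label{eq:Q}
Q:=\sum_{a,b}\E(\theta^\top H_{ab}\theta)^2\le\frac1k\Big(A_1+\frac{5A_2}{q}\Big).
\end{equation}

\emph{Step 3: a finite step.} Let $0<u\le1/(20q)$, and let $\xi\in\RR^m$ be an independent standard Gaussian. Define
\[
Z'=Z+\theta w^\top,\qquad w=-uZ^\top\theta+\sigma\xi,\qquad\sigma=\sqrt{2u-u^2|\theta|^2}\ge\sqrt u .
\]
Since $\E[|w|^2\mid\theta]=2um$,
\begin{equation}\label{eq:cost}
\E\Big[1+\frac{\|\theta\|_Y|w|}{\sqrt m}\Big]\le1+\sqrt{2uq}\le2 .
\end{equation}
The event $\theta=0$ contributes nothing below. Given $\theta\ne0$, the step replaces the $m$ Gaussian variables $Z^\top\theta/|\theta|$ by $\rho$-correlated copies, where $\rho=1-u|\theta|^2\in(0,1)$, and it fixes the variables orthogonal to them. Its Markov operator is therefore $\rho^{\calN_\theta}$, where $\calN_\theta$ multiplies a Hermite polynomial by its degree in these $m$ variables. This operator satisfies
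\[
|\theta|^2\langle g,\calN_\theta g\rangle=\E_Z|\theta^\top\nabla g|^2,
\qquad
|\theta|^4\langle g,\calN_\theta(\calN_\theta-1)g\rangle=\sum_{a,b}\E_Z(\theta^\top H_{ab}\theta)^2 .
\]
Let $\Delta=g(Z')-g(Z)$, so that $\E\Delta^2=2\,\E\langle g,(1-\rho^{\calN_\theta})g\rangle$. For integers $j\ge0$ we have $j(1-\rho)-\binom j2(1-\rho)^2\le1-\rho^j\le j(1-\rho)$. Hence
\begin{equation}\label{eq:second}
\frac{2uA_1}{k}-u^2Q\le\E\Delta^2\le\frac{2uA_1}{k}.
\end{equation}
Next put $\phi_a=(\theta^\top\nabla g)_a$ and $S=\theta^\top\nabla g(Z)\,\xi$. Gaussian integration by parts in $\xi$ gives $\E[\Delta S]=\E\big[\sigma\sum_a\langle\phi_a,\rho^{\calN_\theta}\phi_a\rangle\big]$. Each inner product is nonnegative, so replacing $\sigma$ by $\sqrt u$ can only decrease this. Then $\rho^j\ge1-j(1-\rho)$ yields
\begin{equation}\label{eq:corr}
\E[\Delta S]\ge\sqrt u\,\Big(\frac{A_1}{k}-uQ\Big).
\end{equation}

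\emph{Step 4: very high degrees.} Let $V_\ell$ be the expected squared norm of the degree-$\ell$ Hermite component of $F$, and let $V=\sum_{\ell\ge1}V_\ell$. Since $F$ is Boolean, $\Pr[F(Z)\ne F(\tilde Z)]=2V$. So we must show that $V\le C\sqrt k\,\tau$.

Take $q=k$ and $u=1/(20k)$. By \eqref{eq:rankone} and \eqref{eq:cost}, $2\,\E\langle F,(1-\rho^{\calN_\theta})F\rangle=\E(F(Z')-F(Z))^2\le2\tau$. The operator $1-\rho^{\calN_\theta}$ preserves each Hermite degree and is increasing in $u$. To bound the contribution of degree $\ell$ from below, we may thus decrease $u$ to $u_\ell=\frac1{20}\min\{1/k,k/\ell\}$. That component has $A_1=\ell V_\ell$ and $A_2\le\ell^2V_\ell$. By \eqref{eq:Q} and \eqref{eq:second}, it contributes at least
\[
\frac{u_\ell\ell}{k}\Big(2-u_\ell-\frac{5u_\ell\ell}{k}\Big)V_\ell\ge\frac1{20}\min\{1,\ell/k^2\}\,V_\ell .
\]
Therefore
\begin{equation}\label{eq:high}
\sum_{\ell\ge1}\min\{1,\ell/k^2\}\,V_\ell\le40\tau .
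\end{equation}

\emph{Step 5: the remaining degrees.} For $k^{-2}\le t\le1$, let $g(z)=\E_{\tilde Z}F(e^{-t}z+\sqrt{1-e^{-2t}}\,\tilde Z)$. Differentiating the Gaussian kernel gives $|\nabla g|\le(e^{2t}-1)^{-1/2}\le t^{-1/2}$ everywhere. Also
\[
A_1(t)=\sum_\ell\ell e^{-2\ell t}V_\ell,\qquad A_2(t)\le\sum_\ell\ell^2e^{-2\ell t}V_\ell .
\]
Take $q=\lceil t^{-1/2}\rceil\le k$ and $u=1/(20q)$. Applying \eqref{eq:rankone} inside the expectation that defines $g$, and then \eqref{eq:cost}, gives $\E|\Delta|\le2\tau$.

We now split $S$ into a bounded part and a part that is small in $L_2$. Condition on $F,Z,\xi$, and put $v=\nabla g(Z)\xi$, so that $S=q^{-1/2}\sum_j\langle v,y^{(j)}\rangle$. Let $S'$ be the same sum with each $\langle v,y^{(j)}\rangle$ clipped to absolute value at most $b_0|v|/\sqrt k$. Both $S'$ and $S-S'$ are sums of independent symmetric terms. So $\E_\theta S'^4\le3b_0^4|v|^4/k^2$, and Lemma~\ref{lem:frame} gives $\E_\theta(S-S')^2\le|v|^2/(144k)$. Moreover, $\E_\xi|v|^2=|\nabla g|^2$ and $\E_\xi|v|^4\le3|\nabla g|^4$.

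Put $b_1=36b_0^2$ and $S_1=S'\cdot\mathbf 1\{|S'|\le b_1|\nabla g(Z)|/\sqrt k\}$. The fourth moment bound gives $\E(S'-S_1)^2\le9b_0^4A_1/(b_1^2k)=A_1/(144k)$. Consequently
\[
|S_1|\le\frac{b_1}{\sqrt{kt}},\qquad\big(\E(S-S_1)^2\big)^{1/2}\le\frac16\sqrt{\frac{A_1}{k}} .
\]
Using $\E|\Delta|\le2\tau$ for the first part, and Cauchy--Schwarz with \eqref{eq:second} for the second,
\[
\E[\Delta S]\le\frac{2b_1\tau}{\sqrt{kt}}+\frac{\sqrt u\,A_1}{4k}.
\]
Compare this with \eqref{eq:corr} and \eqref{eq:Q}, and multiply by $k/\sqrt u$. The result is
$(\frac34-u)A_1\le\frac{5u}{q}A_2+2b_1\tau\sqrt{k/(ut)}$.
Our choices give $u\le1/20$, $5u/q\le t/4$, and $u\ge\sqrt t/40$. Hence
\begin{equation}\label{eq:final}
\tfrac7{10}A_1(t)\le\tfrac t4A_2(t)+C\sqrt k\,\tau\,t^{-3/4}.
\end{equation}
Finally, integrate over $[k^{-2},1]$. We have $\int_0^\infty tA_2(t)\,dt\le V/4$. By \eqref{eq:high},
\[
\int_{k^{-2}}^1A_1(t)\,dt=\frac12\sum_{\ell\ge1}\big(e^{-2\ell/k^2}-e^{-2\ell}\big)V_\ell\ge\frac{1-e^{-2}}2\,V-40\tau .
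\]
So \eqref{eq:final} gives $0.3\,V\le V/16+C\sqrt k\,\tau$, which proves the theorem.
\end{proof}

\subsection{Sample Covariance Matrices Are Hard}\label{app:product}
We first transfer the square-root law to subspaces. Call a random orthogonal projection on $\RR^k$ a \emph{random half} if its rank is $\mathrm{Binomial}(k,1/2)$ and its range is uniformly distributed given the rank.

\begin{lemma}[Square-root law for subspaces]\label{lem:subspace}
Let $F$ be a random Boolean function on the orthogonal projections of $\RR^k$. Suppose that $\Pr[F(\Pi+vv^\top)\ne F(\Pi)]\le\tau$ for every $\Pi$ and every unit vector $v\in\ker\Pi$. If $\Pi,\Pi'$ are random halves, coupled arbitrarily and independent of $F$, then $\Pr[F(\Pi)\ne F(\Pi')]\le C\sqrt k\,\tau$.
\end{lemma}

\begin{proof}
Let $j=\lceil k/2\rceil$. For $z\in\RR^{j\times k}$, let $\Pi(z)$ project onto the row space of $z$. The row spaces of $z$ and of $z+\theta w^\top$ both have codimension at most one in the span of $w$ and the rows of $z$. So $z\mapsto F(\Pi(z))$ satisfies \eqref{eq:rankone} with $2\tau$ in place of $\tau$. By Theorem~\ref{thm:sqrt}, $F$ differs on two independent uniform rank-$j$ projections with probability at most $C\sqrt k\,\tau$.

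A random half becomes a uniform rank-$j$ projection when we add or remove uniformly random directions. The expected number of these is at most $\sqrt k$. Hence each of $F(\Pi)$ and $F(\Pi')$ differs from $F(\Pi_0)$ with probability at most $C\sqrt k\,\tau$, where $\Pi_0$ is an independent uniform rank-$j$ projection. A union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
Write $x(G)=GG^\top/M$, and let $g_1,\dots,g_k$ be the columns of $G$. Directly from \eqref{eq:norm},
\begin{equation}\label{eq:moves}
\|x\|\le L\|x\|_*,\qquad\|W_sgg^\top W_s^\top-gg^\top\|\le|g|^2\quad\text{for all }g\in\RR^M .
\end{equation}

\emph{Step 1: crowding.} Let $E_0$ be the column space of $G$, and let $E_{j+1}=E_j+\sum_s(W_sE_j+W_s^{-1}E_j)$. Then $\dim E_j\le k(2p+1)^j\le M^{19/20}$ for $j\le L$. Let $P_j$ project onto $E_j$, and put $A=P_0+\dots+P_{L-1}$, so that $0\preceq A\preceq LI$. For $W=W_s^{\pm1}$ we have $WP_jW^\top\preceq P_{j+1}$, and therefore $WAW^\top\preceq A+I$. Using both signs gives $\|W_s^\top AW_s-A\|_\op\le1$. So $A$ is feasible in \eqref{eq:norm}.

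Since $Ag_j=Lg_j$, we have $\tr(Ax(G))=L|G|^2/M$. By Chebyshev's inequality this is at least $kL/2$, except with probability $8/M$. For an independent copy $\tilde G$,
\[
\E_{\tilde G}\tr(Ax(\tilde G))=\frac kM\tr A\le kL\,M^{-1/20}.
\]
By Markov's inequality, $\|x(G)-x(\tilde G)\|\ge kL/4>2R$, except with probability $12M^{-1/20}$ in total. Now \eqref{eq:crowding} gives $\kappa_R(\calD)\le CM^{-1/40}$, which is at most $1/2$ for large $M$.

\emph{Step 2: one move.} Let $\fhat$ be $\tau$-stable. \emph{Move $s$} replaces each column $g_j$ by $W_s^{b'_j-b_j}g_j$, where $b,b'\in\{0,1\}^k$ are independent and uniform. It preserves the law of $G$. We claim that it changes $\fhat(x(G))$ with probability at most $C\sqrt k\,\tau$.

For a projection $\Pi$ on $\RR^k$, define
\[
x_G(\Pi)=\tfrac1M\big(G(I-\Pi)G^\top+W_sG\,\Pi\,G^\top W_s^\top\big).
\]
Let $G_b$ have columns $W_s^{b_j}g_j$, so that $x(G_b)=x_G(\mathrm{diag}(b))$. The matrix $G_b$ is standard Gaussian and independent of $(b,b')$, and $G_{b'}$ is obtained from it by move $s$. So it suffices to compare $\fhat$ on $x_G(\mathrm{diag}(b))$ and $x_G(\mathrm{diag}(b'))$.

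Let $O$ be an independent uniform orthogonal $k\times k$ matrix. Then $GO$ has the law of $G$, and $x_{GO}(\Pi)=x_G(O\Pi O^\top)$. We may therefore replace the two diagonal projections by their conjugates under $O$. These are random halves, independent of $G$ and $\fhat$.

Now fix $G$. By \eqref{eq:moves}, $\|x_G(\Pi+vv^\top)-x_G(\Pi)\|\le\|G\|_\op^2/M$ for every unit vector $v\in\ker\Pi$. By \eqref{eq:subdivide}, the function $\fhat\circ x_G$ satisfies the hypothesis of Lemma~\ref{lem:subspace} with parameter $\tau(1+\|G\|_\op^2/M)$. Since $k\le M$, we have $\E\|G\|_\op^2\le CM$. Averaging over $G$ proves the claim.

\emph{Step 3: resampling the orderings.} Write $g_j=\pi_jg_j^\downarrow$, where $g_j^\downarrow$ lists the entries of $g_j$ in decreasing order. The $\pi_j\in\Sym(M)$ are independent and uniform, and independent of the sorted vectors. The moves act only on the $\pi_j$, and they do so independently for different $j$.

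A \emph{sweep} performs moves $1,\dots,p$. On $L_2(\Sym(M))$, its Markov operator $T$ for one column is a product of $2p$ operators $(I+U_i)/2$, where the $U_i$ are the unitary translations by the $W_s^{\pm1}$. Let $\phi$ have mean zero. Number the factors in the order in which they are applied, and put $\phi_0=\phi$ and $\phi_i=\frac12(I+U_i)\phi_{i-1}$. By the parallelogram law,
\[
e^2:=\|\phi\|^2-\|T\phi\|^2=\sum_{i}\|\phi_i-\phi_{i-1}\|^2 .
\]
Hence $\|\phi-U_i\phi\|\le2\|\phi-\phi_{i-1}\|+2\|\phi_{i-1}-\phi_i\|\le2\sqrt{2p}\,e$ for every $i$. By \eqref{eq:kassabov}, $\|T\phi\|^2\le(1-c_0^2/(8p))\|\phi\|^2$. So for a universal integer $j_0$, the operator $T^{j_0}$ has norm at most $1/2$ on mean-zero functions. It fixes the constants and preserves their orthogonal complement. Thus its $k$-th tensor power also has norm at most $1/2$ on mean-zero functions on $\Sym(M)^k$.

Condition on $\fhat$ and on the sorted vectors, so that $\fhat(x(G))$ is a Boolean function $\psi$ of $\pi=(\pi_1,\dots,\pi_k)$. Let $\pi'$ be the result of $j_0$ sweeps, and let $\tilde\pi$ be an independent uniform element of $\Sym(M)^k$. The norm bound gives
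\[
\Pr[\psi(\pi)\ne\psi(\pi')]=\E(\psi(\pi)-\psi(\pi'))^2\ge\Var\psi=\tfrac12\Pr[\psi(\pi)\ne\psi(\tilde\pi)].
\]
Let $G^*$ have columns $\tilde\pi_jg_j^\downarrow$. Removing the conditioning and applying Step 2 to each of the $pj_0$ moves,
\begin{equation}\label{eq:perm}
\Pr[\fhat(x(G))\ne\fhat(x(G^*))]\le C\sqrt k\,\tau .
\end{equation}

\emph{Step 4: resampling the sorted vectors.} Let $h_1,\dots,h_k$ be fresh standard Gaussian vectors, and let $\tilde G$ have columns $\tilde\pi_jh_j^\downarrow$. Then $\tilde G$ is an independent copy of $G$.

We use the standard estimate $\E|g_j^\downarrow-h_j^\downarrow|^2\le C\log M$ (see \cite{BL19}). To verify it, note that a Gaussian variable is an increasing $C$-Lipschitz function of a logistic variable. The $i$-th of $M$ logistic order statistics is the difference of the logarithms of independent Gamma variables with shapes $i$ and $M+1-i$. So its variance is at most $2/i+2/(M+1-i)$, and summing over $i$ gives the estimate.

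By \eqref{eq:moves}, the inequality $\|gg^\top-hh^\top\|_*\le|g-h|(|g|+|h|)$, and Cauchy--Schwarz,
\[
\E\|x(G^*)-x(\tilde G)\|\le CkL\sqrt{\frac{\log M}{M}}\le C\sqrt k ,
\]
where the last step uses $k\le M^{9/10}$ and $L\le\log M$. By \eqref{eq:subdivide}, $\fhat$ differs on these two points with probability at most $C\sqrt k\,\tau$. Together with \eqref{eq:perm}, this gives $\dis(\fhat,\calD)\le C\sqrt k\,\tau$.
\end{proof}

\end{document}
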